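# How Many Knots Make a Gaussian Process Monotonic?

Claude

*Autonomous unpublished manuscript*

## 1 Monotonicity at the Knots

This section sets out the question and summarizes the answer. Let the demand curve $D$ on $[0,1]$ be a Gaussian process (GP) with constant mean $\mu$ and RBF kernel $\sigma_D^2\exp(-(p-p')^2/2l^2)$. Define

$$\mathcal M=\{D'(p)\le 0 \text{ for all } p\in[0,1]\},\qquad \mathcal M_J=\{D'(j/J)\le 0 \text{ for } j=0,\dots,J\}.$$

In the regret analysis of their pricing bandit, Weaver et al. (2025, Section EC.4) use a constraint at the knots as a stand-in for $\mathcal M$. With equally spaced knots, their prior $\Pi_0$ is the GP conditioned on $\mathcal M_J$. We ask how many knots are needed before a draw from $\Pi_0$ is actually monotonic.

For short length scales there is an exact answer. Theorem 1 shows that as $l\to0$, uniformly in $J$,

$$\Pi_0(\mathcal M)=\exp\left(-\frac{\log^{3/2}(1/l)}{9\pi\, l^3J^2}\right)+o(1). \tag{1}$$

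Theorem 2 finds a second, much lower threshold at $J=\sqrt{\log(1/l)}/(\pi l)$. Below it, draws from $\Pi_0$ have no downward trend at all, although they slope downward at every knot.

Constraining derivatives at finitely many points is a standard device (Riihimäki and Vehtari 2010), and Wang and Berger (2016) and Agrell (2019) give numerical rules for placing the points. The closest theory concerns *persistence*, the event that a stationary GP keeps one sign. Feldheim, Feldheim and Mukherjee (2021, Theorem 5) give conditions under which the exponential decay rate of persistence on a grid converges to the continuous rate. They require a spectral density that is positive at the origin. That of $D'$ vanishes there, and $\mathbb P(\mathcal M)$ decays faster than exponentially in $1/l$ (Feldheim, Feldheim and Nitzan 2021). Even exact decay rates would not give (1), which determines the ratio of two such probabilities. Precise comparisons of discrete and continuous constraints are known for Brownian barriers (Broadie et al. 1997) and high Gaussian maxima (Piterbarg 2004). We know of none for monotonicity.

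### 1.1 Notation

Put $L=1/l$ and $\Lambda=\log L$, with $L$ large. We write $a\lesssim b$ when $a\le C\Lambda^Cb$ for a constant $C$, so this symbol **hides powers of $\log L$**.

Write $D(p)=\mu-\sigma_Df(Lp)$, where $f$ is centered with covariance $k(t)=e^{-t^2/2}$. Then $g=f'$ has covariance $R(t)=(1-t^2)k(t)$. For compact $A\subset\mathbb R$, let

$$\mathcal C_A=\{g\ge0\text{ on }A\},\qquad Z_A=\mathbb P(\mathcal C_A),\qquad Z(L)=Z_{[0,L]}.$$

Conditioning on $\mathcal C_A$ is denoted by $\mathbb P_A$ and $\mathbb E_A$, and $\|F\|_A=(\mathbb E_A|F|^2)^{1/2}$.

Represent $f(x)=\int\phi(x-y)\,dW(y)$ with $\phi(x)=(2/\pi)^{1/4}e^{-x^2}$. We identify $Y\in L^2(\mathbb R)$ with the Gaussian variable $\int Y\,dW$, whose standard deviation is $\|Y\|$. Shifting the white noise by $Y$ adds the function

$$h_Y=(\phi*Y)'=\operatorname{Cov}(Y,g(\cdot))$$

to $g$. The derivative along this shift is $\partial_Y$, and $\operatorname{Lip}(F)$ is the Lipschitz constant of $F$ under such shifts. Finally, $m_A\in L^2(\mathbb R)$ is defined by $\mathbb E_AY=\langle m_A,Y\rangle$.

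### 1.2 Standard Facts

Since $\mathcal C_A$ is convex, $\mathbb P_A$ is log-concave. Below, $N$ is any almost surely finite seminorm of the process.

**Fact 1** (Brascamp and Lieb 1976). We have $\operatorname{Var}_A(Y)\le\|Y\|^2$ and $\mathbb E_Ae^{Y-\mathbb E_AY}\le e^{\|Y\|^2/2}$. By Jensen's inequality, for $A\subset A'$,

$$\|m_{A'}-m_A\|^2\le2\log(Z_A/Z_{A'}). \tag{2}$$

**Fact 2** (Fernique's theorem and Jensen's inequality; see Bogachev 1998). We have $\|N\|_A\le C\,\mathbb E[N]\sqrt{\log(2/Z_A)}$.

**Fact 3** (Borell 1974, Latała 1999). We have $\mathbb P_A(N>t\,\mathbb E_AN)\le Ce^{-ct}$ and $\mathbb P_A(|Y|\le t)\le Ct/\mathbb E_A|Y|$.

If $A\subset A'$ and $Z_A\le KZ_{A'}$, then $\mathbb P_A(|Y|\le2\mathbb E_{A'}|Y|)\ge1/(2K)$. Fact 3 therefore gives

$$K^{-1}\mathbb E_{A'}|Y|\le\mathbb E_A|Y|\le CK\,\mathbb E_{A'}|Y|. \tag{3}$$

## 2 Contact Measures

### 2.1 A Preliminary Bound

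For $z\in[0,2L]$, let $Y_z=\int_z^{5L}f$. Then $\|Y_z\|\le C\sqrt L$ and $h_{Y_z}(y)=k(y-z)-k(y-5L)$. On $[0,2L]$ this function takes values in $[0,1]$, and it is at least $1/2$ when $|y-z|\le1$.

LEMMA 1. *For $A\subset[0,2L]$, we have $\log(1/Z_A)\le CL\Lambda^2$, $\|m_A\|^2\le CL\Lambda^2$ and $\|Y_z\|_A\lesssim L$.*

*Proof.* The $n$th Taylor coefficient of $g$ at any point has standard deviation

$$s_n=\sqrt{(2n+1)!!}\,/\,n!=e^{-(1/2+o(1))n\log n}. \tag{4}$$

Suppose that for every $n$, and at every integer in $[0,2L]$, this coefficient has modulus at most $2^{-n-1}/L$. Then $|g|\le1/L$ on $[0,2L]$. By Šidák (1967), the probability of all these conditions is at least the product of their probabilities. Since $s_n\le C4^{-n}$, the product is at least $e^{-CL\Lambda^2}$.

The shift $Y=(2/L)\sum_{z=0}^{\lfloor 2L\rfloor}Y_z$ has $\|Y\|^2\le CL$ and $h_Y\ge1/L$ on $[0,2L]$. By the Cameron–Martin formula, shifting a symmetric event costs at most a factor $e^{-\|Y\|^2/2}$. This proves the first bound. The others follow from (2) and Fact 1. □

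### 2.2 Integration by Parts

For a finite knot set $P\subset[0,2L]$ and $x\in P$, define the *contact measure* $\nu_x$ and the *total contact curvature* $I_P$ by

$$\nu_x(F)=\frac{\mathbb E[F\,\mathbf 1_{\mathcal C_P}\mid g(x)=0]}{\sqrt{2\pi}\,Z_P},\qquad I_P=\sum_{x\in P}\nu_x(g''(x)).$$

LEMMA 2. *Let $F$ be Lipschitz.*

*(a) $\mathbb E_P[FY-\partial_YF]=\sum_{x\in P}h_Y(x)\,\nu_x(F)$.*

*(b) If $h_Y(x)=0$, then $\nu_x(FY-\partial_YF)=\sum_{y\ne x}h_Y(y)\,\nu_{x,y}(F)$, where $\nu_{x,y}$ is a nonnegative measure carried by $\mathcal C_P\cap\{g(x)=g(y)=0\}$.*

*(c) The derivative of $\log Z_P$ in the position of the knot $x$ is $\nu_x(g'(x))$.*

*(d) $\frac{d}{ds}\log Z_{sP}\big|_{s=1}=-I_P/2$.*

*Proof.* The vector $g|_P$ is nondegenerate because the spectral density of $g$ is positive almost everywhere. Condition on the part of the noise orthogonal to $g|_P$ and $Y$. Then (a) is the divergence theorem on $\mathcal C_P$, and (b) is the divergence theorem on its face $g(x)=0$.

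Let $q$ and $\Sigma$ be the density and covariance of $g|_P$. Since $\mathbb E[Y\mid g|_P]\,q=-\sum_yh_Y(y)\,\partial_yq$, we have

$$Z_P\,\nu_x(Y)=\sum_yh_Y(y)\int_{\mathbb R_+^P}\partial_x\partial_yq.$$

When $\Sigma$ varies, $\dot q=\frac12\sum_{x,y}\dot\Sigma_{xy}\partial_x\partial_yq$ (Plackett 1954). Hence, if $\dot\Sigma_{xy}=h_{V_x}(y)+h_{V_y}(x)$, then $\dot Z_P/Z_P=\sum_x\nu_x(V_x)$.

Moving the knots corresponds to $V_x=\dot x\,g'(x)$, which gives (c). For (d), the identity $tR'(t)=-R''(t)-3R(t)$ lets us take $V_x=-\frac12(g''(x)+3g(x))$, and $\nu_x(g(x))=0$. □

Taking $Y=Y_z$ in (a) transfers estimates from $\mathbb P_P$ to the contact measures. For $F\ge0$,

$$\sum_{x\in P,\ |x-z|\le1}\nu_x(F)\le2\,\mathbb E_P[FY_z-\partial_{Y_z}F]\lesssim L\|F\|_P+\sqrt L\operatorname{Lip}(F)\,\mathbb P_P(F>0). \tag{5}$$

### 2.3 Wave Packets

We compute $I_P$ with Gaussian wave packets, a standard tool of semiclassical analysis (Lieb and Loss 2001, Chapter 12). For a frequency $\omega$, let

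$$G_s(y)=\frac{\Lambda}{\sqrt{\Lambda^2+s}}\exp\left(\frac{-y^2+2i\omega\Lambda^2y-s\omega^2\Lambda^2}{2(\Lambda^2+s)}\right),\qquad\text{so that}\quad\phi*G_s=(2\pi)^{1/4}G_{s+1/2}. \tag{6}$$

Let $\xi=\xi_{z,\omega}$ be the complex Gaussian variable corresponding to the unit vector $(\pi\Lambda^2)^{-1/4}G_0(\cdot-z)$. The quantity $\gamma(z,\omega)=1-\mathbb E_P|\xi|^2$ measures how strongly the constraint suppresses frequency $\omega$ near position $z$.

LEMMA 3. *For every finite $P\subset[0,2L]$,*

$$I_P=\frac1{2\pi}\iint\omega^2\gamma(z,\omega)\,dz\,d\omega, \tag{7}$$

$$|\gamma(z,\omega)|\lesssim L\,(1+|\mathbb E_P\xi|)(1+|\omega|)\exp\left(-\frac{\Lambda^2\omega^2}{4\Lambda^2+2}-\frac{\operatorname{dist}(z,P)^2}{8\Lambda^2}\right), \tag{8}$$

*and $|I_P|\lesssim L$.*

*Proof.* Lemma 2(a) with $F=\xi$ and $Y=\bar\xi$ gives $\gamma=-\sum_x\overline{h_\xi(x)}\,\nu_x(\xi)$. By Plancherel's theorem,

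$$\frac1{2\pi}\iint\omega^2\,\overline{h_\xi(x)}\,\xi\,dz\,d\omega=-g''(x)+\frac{g(x)}{2\Lambda^2}.$$

Applying the bounded linear functional $\nu_x$ and summing over $x$ gives (7). Next, (6) gives

$$|h_\xi(x)|\le C(1+|\omega|)\exp\left(-\frac{\Lambda^2\omega^2}{4\Lambda^2+2}-\frac{(x-z)^2}{4\Lambda^2}\right).$$

Applying (5) with $F=|\xi|$ on each unit interval gives (8).

By (8) and $|\mathbb E_P\xi|\le\|m_P\|$, the region outside $[-L,3L]\times[-\Lambda,\Lambda]$ contributes $o(1)$ to (7). Inside it, use $|\gamma|\le1+|\mathbb E_P\xi|^2$ and $\iint|\mathbb E_P\xi|^2=2\pi\|m_P\|^2\lesssim L$. This gives $|I_P|\lesssim L$. □

## 3 Fine Knot Sets

### 3.1 Regularity of the Conditional Mean

Write $m=m_{[0,L]}$ and $u(x)=\mathbb E_{[0,L]}\,g(x)$.

LEMMA 4.

*(a) For $0\le y\le L$, we have $\log(Z(L)/Z(L+y))\lesssim y$ and $\|m-m(\cdot-y)\|^2\lesssim y$.*

*(b) $\sup_z\int_z^{z+1}m^2\lesssim1$ and $\int_0^Lu\lesssim1$.*

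*(c) For some $d=\Lambda^{-C}$, we have $u(x)\le Cu(x')$ whenever $x,x'\in[0,L]$ and $|x-x'|\le d$.*

*Proof.* (a) For finite $P\subset[0,L]$ and $1\le s\le2$, Lemmas 2(d) and 3 give $|\frac d{ds}\log Z_{sP}|\lesssim L$. Integrate up to $s=1+y/L$, and let $P$ increase to a dense set. This gives the first bound. For the second, apply (2) to $[0,L]$ and to $[y,L+y]$, both of which lie in $[0,L+y]$.

(b) By (a) and Cauchy–Schwarz, the averages of $m$ over $[z,z+y]$ and $[z,z+2y]$ differ by $\lesssim1$ for $y\le L$. By Lemma 1, its average over any interval of length at least $L$ has modulus $\lesssim1$. Chaining through $O(\Lambda)$ doublings gives the same bound on unit intervals. The variance of $m$ over a unit interval is also $\lesssim1$, by (a). This proves the first bound. It follows that $\mathbb E_{[0,L]}f=\phi*m$ has modulus $\lesssim1$ everywhere. Its derivative is $u$, which gives the second bound.

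(c) Choose $d$ so that $Z(L+d)\ge Z(L)/2$. For $y\le d$ and $x\in[y,L]$, (3) shows that $\mathbb E_{[0,L+y]}\,g(x)$ is within a constant factor of both $u(x)$ and $u(x-y)$. □

Now fix $K>1$, and call a finite set $P\subset[0,L]$ *tight* if $Z_P\le KZ(L)$. Constants may depend on $K$ from here on. For tight $P$, (2) gives $\|m_P-m\|\le C$. Lemma 4 then yields

$$\sup_z\int_z^{z+1}m_P^2\lesssim1,\qquad\int\min(\zeta^2,1)\,|\hat m_P(\zeta)|^2d\zeta\lesssim1. \tag{9}$$

The second bound comes from averaging $\|m_P-m_P(\cdot-y)\|^2$ over $y\in[0,1]$. Also, by (3) and Fact 3,

$$c\,u(y)\le\mathbb E_P|g(y)|\le\|g(y)\|_P\le C\,u(y),\qquad y\in[0,L]. \tag{10}$$

### 3.2 Total Contact Curvature

LEMMA 5. *Uniformly over tight $P$, we have $I_P=(1+o(1))\,\dfrac{8}{3\pi}L\Lambda^{3/2}$.*

*Proof.* Let $\Omega=2\sqrt\Lambda$, so that $e^{\Omega^2/4}=L$, and fix $\eta\in(0,1)$. By (9), $|\mathbb E_P\xi|\lesssim1$. By (8), the region outside

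$$\mathcal B=[-\Lambda^2,L+\Lambda^2]\times[-(1+\eta)\Omega,(1+\eta)\Omega]$$

therefore contributes $o(L)$ to (7).

Inside $\mathcal B$, write $\gamma=1-\operatorname{Var}_P\xi-|\mathbb E_P\xi|^2$, where $0\le\operatorname{Var}_P\xi\le1$. As a function of $\omega$, the integral $\int|\mathbb E_P\xi|^2dz$ is the convolution of $|\hat m_P|^2$ with a centered normal density of variance $1/(2\Lambda^2)$. Hence, by (9) and Lemma 1,

$$\iint_{\mathcal B}\omega^2|\mathbb E_P\xi|^2\le\int\big(2\min(\zeta^2,\Lambda^2)+\Lambda^{-2}\big)|\hat m_P(\zeta)|^2d\zeta=O(L).$$

It remains to show that the variance is small on most of $\mathcal B$. Take $1\le|\omega|\le(1-\eta)\Omega$ and $z\in[\Lambda^2,L-\Lambda^2]$. By (6) with $s=-1/2$, we can write $\xi=\int\psi f$, where

$$|\psi(y)|\le Ce^{\omega^2/4}e^{-(y-z)^2/2\Lambda^2},\qquad\Big|\int\psi\Big|\lesssim e^{-\Lambda^2/2}.$$

Thus $\xi$ equals $\int_{|y-z|\le\Lambda^2}\psi(y)(f(y)-f(z))\,dy$ plus a Gaussian variable of norm $o(1)$. Fact 1 and (10) give

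$$\operatorname{Var}_P\xi\le(\operatorname{Var}_P\xi)^{1/2}\le o(1)+\Lambda^CL^{(1-\eta)^2}\int_{z-\Lambda^2}^{z+\Lambda^2}u.$$

By Lemma 4(b), the right side integrates over $z$ to $o(L)$. Therefore

$$I_P=(1+O(\eta)+o(1))\,\frac L{2\pi}\cdot\frac{2\Omega^3}{3},$$

and $\eta$ is arbitrary. □

### 3.3 Slope at a Contact

When $g$ vanishes at a knot, the two neighboring constraints confine its slope there to a short interval. The next lemma says that the slope is, on average, at the midpoint of this interval.

LEMMA 6. *Let $P$ be tight and cut $[0,L]$ into gaps of length at most $\delta\le L^{-1/2}$. Call a knot $x$ interior if it has neighbors on both sides, and denote them by $x-\delta_-$ and $x+\delta_+$. Then*

$$\sum_{x\text{ interior}}\Big|\nu_x(g'(x))-\frac{\delta_--\delta_+}{4}\,\nu_x(g''(x))\Big|\lesssim\delta L^{39/40}.$$

*At the last knot, $\nu_x(|g'(x)|+|g''(x)|)\lesssim1$.*

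*Proof.* Divide $[0,L]$ into equal cells $U$ of length between $d/6$ and $d/3$. Let $U^+$ be the union of $U$ and its adjacent cells, and set

$$v_U=1/L+\max_{U^+}u,\qquad N_U=\max_{0\le i\le3}\sup_{U^+}|g^{(i)}|,\qquad\lambda_U=\sum_{x\in P\cap U}\nu_x(1).$$

There are $\lesssim L$ cells. Lemma 4 gives $\sum_Uv_U\lesssim1$, and (5) gives $\lambda_U\lesssim L$.

**Step 1: Size of the derivatives.** Let $Q$ be the Taylor polynomial of $g$ of degree $n=\lceil\Lambda\rceil$ at the center of $U^+$. By (4) and Fact 2, $\mathbb E_P\|g-Q\|_{C^3(U^+)}\le L^{-2}$. The Markov brothers' inequality, $\sup|Q'|\le2n^2|U^+|^{-1}\sup|Q|$, implies $\|Q\|_{C^3(U^+)}\lesssim\int_{U^+}|Q|$. Thus (10) gives $\mathbb E_PN_U\lesssim v_U$.

Choose $V_U=\Lambda^Cv_U$ so that $\mathbb E_PN_U\le V_U/\Lambda^2$. Fact 3, together with (5) for $F=(N_U-V_U/2)_+$, gives

$$\mathbb P_P(N_U>V_U)+\sum_{x\in P\cap U}\nu_x\big(N_U\mathbf 1\{N_U>V_U\}\big)\le L^{-10}. \tag{11}$$

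For $Y=f(L+1)$, the function $h_Y$ is nonnegative on $P$ and at least $1/2$ at the last knot $x$. Lemma 2(a) and (9) give $\nu_x(1)\le2\mathbb E_Pf(L+1)\lesssim1$. With (11), this proves the claim about the last knot.

**Step 2: Reduction to secant slopes.** For an interior knot $x\in U$, put $a_\pm=g(x\pm\delta_\pm)/\delta_\pm$. Under $\nu_x$ both are nonnegative and $g(x)=0$. Taylor's theorem gives

$$g'(x)-\frac{\delta_--\delta_+}4g''(x)=\frac{a_+-a_-}2+O(\delta^2N_U),$$

$$a_++a_-\le\min\{\delta N_U,\ \delta\,g''(x)_++\delta^2N_U\}. \tag{12}$$

By (11), the $O(\delta^2N_U)$ terms contribute $\lesssim\delta^2(1+\sum_U\lambda_Uv_U)\lesssim\delta\sqrt L$ in total. It remains to bound $\sum_x|\nu_x(a_+-a_-)|$.

**Step 3: Cells with $Lv_U>L^{1/20}$.** Let $E=\{\min_{P\cap U}g\le1/L\}$. On $E\cap\{N_U\le V_U\}$ there are two cases.

- The minimum is at the first or last knot of $U$. By Fact 3, (10) and Lemma 4(c), this has probability $\lesssim1/(Lv_U)$.
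- The minimum is at another knot, so $g'$ vanishes within $\delta$ of it. Then $|g|\lesssim1/L$ on a subinterval of $U$ of length $\gtrsim(Lv_U)^{-1/2}$. The expected length of the subset of $U$ where $|g|$ is this small is $\lesssim1/(Lv_U)$, for the same reasons as in the first case.

Hence $\mathbb P_P(E)\lesssim(Lv_U)^{-1/2}$.

Apply the first inequality of (5) with $z\in U$ and $F=(1-L\min_{P\cap U}g)_+$. This function equals $1$ at every contact in $U$. On $\mathcal C_P$ it satisfies $F\le\mathbf 1_E$ and $|\partial_{Y_z}F|\le L\mathbf 1_E$. By Fact 1 and Lemma 1, $Y_z$ has mean $\lesssim L$ and sub-Gaussian fluctuations of order $\sqrt L$. Therefore

$$\lambda_U\lesssim L\,\mathbb P_P(E)+L^{-10}\lesssim\sqrt{L/v_U}.$$

By (11) and (12), these cells contribute at most $\delta$ plus

$$\delta\sum\lambda_UV_U\lesssim\delta\sum\sqrt{Lv_U}\le\delta L^{-1/40}\sum Lv_U\lesssim\delta L^{39/40}.$$

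**Step 4: Cells with $Lv_U\le L^{1/20}$.** Write $V=V_U$, $r=L^{-1/8}$ and $\beta(t)=\min(1,t_+)$. For an interior knot $x\in U$, define

$$\chi=\beta\Big(2-\frac{N_U}V\Big)\,\beta\Big(\frac{g''(x)}{8rV}-1\Big),\qquad F=a_+a_-\chi.$$

Where $\chi>0$, the function $g$ is strictly convex on $[x-2r,x+2r]\cap[0,L]$. If also $g(x)=0$ and $a_\pm>0$, then $g$ is positive at every other knot in that interval. Consequently $\nu_{x,y}(F)=0$ whenever $|y-x|\le2r$.

Now take

$$Y_\pm=\mp f(x)+r^{-1}\big(Y_x-h_{Y_x}(x)\,g(x)\big).$$

With $t=y-x$, we have $h_{Y_\pm}(y)=(\pm t+t^2/r)\,k(t)+e(y)$, where $e(x)=0$ and $\|e\|_{C^3[0,L]}\le e^{-L^2}$. So $h_{Y_\pm}$ vanishes at $x$ and is nonnegative at all knots with $|t|\ge2r$. Lemma 2(b) gives

$$\nu_x(\partial_{Y_\pm}F)\le\nu_x(FY_\pm). \tag{13}$$

On $\{N_U\le2V\}$, (12) gives $a_\pm\le2\delta V$. Since $\delta\le r^4$, on this event

$$\partial_{Y_\pm}(a_+a_-)=\pm(a_--a_+)+O(r\delta V),\qquad a_+a_-|\partial_{Y_\pm}\chi|\le\frac{C\delta^2V^2}{r^2V}\le Cr\delta V.$$

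Using both signs in (13),

$$|\nu_x((a_+-a_-)\chi)|\le Cr\delta V\,\nu_x(1)+C\delta^2V^2\,\nu_x(|Y_+|+|Y_-|).$$

If $\chi<1$ and $N_U\le V$, then $g''(x)<16rV$, and (12) gives $a_++a_-\le17r\delta V$. So $\chi$ can be removed from the left side, apart from the negligible terms in (11).

Finally, fix $z\in U$ and let $H=|Y_z|+\sup_U|f|+\sup_U|g|$. Then $|Y_\pm|\le2H/r$. Fact 2 and (5) give $\sum_{x\in P\cap U}\nu_x(H)\lesssim L^2$. The cell therefore contributes

$$\lesssim r\delta VL+\delta^2V^2L^2/r\lesssim\delta L^{-3/40}.$$

Summing over the cells completes the proof. □

## 4 Probability of a Monotonic Draw

THEOREM 1. *As $l\to0$,*

$$\sup_{J\ge1}\left|\,\mathbb P(\mathcal M\mid\mathcal M_J)-\exp\left(-\frac{\log^{3/2}(1/l)}{9\pi\,l^3J^2}\right)\right|\to0.$$

**Interpreting the Threshold:** No fixed number of knots per length scale is enough. For example, a 95% chance of a monotonic draw asymptotically requires $J\approx0.83\,l^{-3/2}\log^{3/4}(1/l)$. Informally, the proof of Lemma 5 shows that the constraint suppresses the frequencies below $2\sqrt\Lambda$, which carry about $n=\frac2\pi L\sqrt\Lambda$ degrees of freedom. The exponent equals $\pi^2n^3/(72J^2)$, so the number of knots must grow like $n^{3/2}$.

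**Discussion of the Constant.** We have $\frac1{9\pi}=\frac1{24}\cdot\frac8{3\pi}$. The second factor comes from Lemma 5. The first is familiar from the approximation of plane convex bodies by circumscribed polygons (McClure and Vitale 1975). Here the polyhedral cone $\mathcal M_J$ circumscribes $\mathcal M$, and Lemma 6 shows that the planar constant survives as the effective dimension diverges.

*Proof.* Let $\delta=L/J$ and $T=\delta^2L\Lambda^{3/2}/(9\pi)$. Fix $T_0>0$ and first suppose that $T\le T_0$, so that $\delta\le L^{-1/2}$ for large $L$. Define tightness with $K=e^{T_0+1}$.

Let $P_\delta=\{0,\delta,\dots,L-\delta\}$. We refine this grid continuously by sliding a second copy across it:

$$P=P_\delta\cup(P_\delta+\theta),\qquad0<\theta\le\delta/2.$$

The reflection $x\mapsto L-\delta+\theta-x$ exchanges the two copies and preserves the law of $g$. Each copy therefore carries exactly half of $I_P$. The interior moving knots have $\delta_-=\theta$ and $\delta_+=\delta-\theta$. Whenever $P$ is tight, Lemmas 2(c) and 6 give

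$$\frac d{d\theta}\log Z_P=-\frac{\delta-2\theta}8\,I_P+O(\delta L)+O(\Lambda^C). \tag{14}$$

At $\theta=\delta/2$ we reach $P_{\delta/2}$, and we repeat the construction with $\delta/2,\delta/4,\dots$. Along the resulting path, $Z_P$ varies continuously, starts at $Z_{P_\delta}$ and converges to $Z(L)$. The coefficients of $-I_P$ in (14) integrate to

$$\sum_{i\ge0}\frac{(2^{-i}\delta)^2}{32}=\frac{\delta^2}{24}.$$

The error terms integrate to $O(\delta^2L+\delta\Lambda^C)=o(1)$.

Suppose some set on the path is not tight. Then there is a last point at which $Z_P=KZ(L)$, and all later sets are tight. Integrating (14) from that point and using Lemma 5 gives $\log K\le T_0+o(1)$, a contradiction. So the whole path is tight, and

$$\log\frac{Z_{P_\delta}}{Z(L)}=\frac{\delta^2}{24}\cdot\frac8{3\pi}L\Lambda^{3/2}+o(1)=T+o(1).$$

To include the knot at $L$, apply this result with $(L+\delta,J+1)$ in place of $(L,J)$. By Lemma 4(a), $Z(L+\delta)/Z(L)\to1$. Hence $\mathbb P(\mathcal M\mid\mathcal M_J)=e^{-T}+o(1)$, uniformly over $T\le T_0$.

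If $T>T_0$, double $J$ until the corresponding value of $T$ lies in $(T_0/4,T_0]$. Since $\mathcal M\subset\mathcal M_{2J}\subset\mathcal M_J$, doubling can only increase the conditional probability. Both terms in the theorem are thus at most $e^{-T_0/4}+o(1)$. Letting $T_0\to\infty$ finishes the proof. □

## 5 Coarse Knot Sets

Theorem 1 counts every violation of monotonicity, however small. We next ask when the knots at least produce a downward trend. For a curve $E$, define

$$\mathcal T(E)=\frac1{\sigma_D}\left(\int_0^{1/2}E-\int_{1/2}^1E\right).$$

We compare $D$ with the curve $\tilde D$ that starts at $D(0)$ and whose derivative linearly interpolates $D'$ between the knots. This is the basis function curve of Weaver et al. (2025, equation (EC.9)); see also Maatouk and Bay (2017). It is always monotonic under $\Pi_0$.

THEOREM 2. *Let $l\to0$ with $Jl/\sqrt{\log(1/l)}\to\kappa\in(0,\infty)$, and let $D\sim\Pi_0$.*

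*(a) If $\kappa<1/\pi$, the average of $D$ over every fixed interval converges to $\mu$ in mean square. In particular $\mathcal T(D)\to0$. In contrast, $\mathbb E\,\mathcal T(\tilde D)=(1/l)^{1-\pi^2\kappa^2+o(1)}$.*

*(b) If $\kappa>1/\pi$, then $\mathcal T(\tilde D)-\mathcal T(D)\to0$ in mean square. With probability tending to one, $\mathcal T(D)/\log^{1/4}(1/l)$ lies between two positive constants that depend only on $\kappa$.*

**Interpreting the Transition:** The mechanism is aliasing. A small ripple whose period equals the knot spacing can slope downward at every knot. Below $\kappa=1/\pi$, the prior finds this ripple cheaper than a true decline. The basis function curve sees only the slopes at the knots, so it reports a steep decline that the GP does not have.

*Proof.* Let $P=\{0,\delta,\dots,L\}$ with $\delta=L/J$. Put $\alpha=2\pi/\delta$ and $B=e^{\alpha^2/4}=L^{\pi^2\kappa^2+o(1)}$. We begin with three observations.

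First, conditioning a standard Gaussian vector on a cone does not change the law of its length. Hence $\|m_P\|^2\le J+1\le CL\sqrt\Lambda$.

Second, suppose $h_Y\ge0$ on $P$ and $h_Y(x)\ge1$ at a knot $x$. Lemma 2(a) with $F=g(x)$ and Fact 3 give

$$1\le\mathbb E_P[Yg(x)]\le C\,\|Y\|_P\,\mathbb E_Pg(x). \tag{15}$$

Third, let $\tau(p)=\min(p,1-p)_+$. Then $\mathcal T(D)=\int\tau(x/L)g(x)\,dx$, and $\|\mathcal T(D)\|\le C/\sqrt L$. Up to a Gaussian variable of norm $O(1/L)$, we have $\mathcal T(\tilde D)=\delta\sum_{x\in P}\tau(x/L)g(x)$. By Poisson summation, this sum differs from $\mathcal T(D)$ by

$$\sum_{n\ne0}\int\tau(x/L)e^{in\alpha x}g(x)\,dx.$$

Let $\rho(\omega)=\sqrt{2\pi}\,\omega^2e^{-\omega^2/2}$ be the spectral density of $g$. Since $|\hat\tau(s)|\le C/(1+s^2)$, the $n$th term has variance

$$\frac1{2\pi}\int L^2|\hat\tau(L\omega)|^2\rho(\omega+n\alpha)\,d\omega\le CL\sup_{|\omega|\le1}\rho(\omega+n\alpha)+\frac C{L^2n^4}.$$

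Summing the standard deviations and multiplying by $1+\|m_P\|$ gives

$$\|\mathcal T(\tilde D)-\mathcal T(D)\|_P\le L^{1+o(1)}/B+o(1). \tag{16}$$

**Part (a).** For each knot $x$, define $X_x\in L^2(\mathbb R)$ by

$$\phi*X_x(y)=\alpha^{-1}\sin(\alpha(y-x))\,e^{-(y-x)^2/2\Lambda^2}.$$

At the knots, $h_{X_x}(y)=e^{-(y-x)^2/2\Lambda^2}$. By (6), $|X_x(y)|\le CBe^{-(y-x)^2/2\Lambda^2}$. Thus $\|X_x\|\lesssim B$, and Cauchy–Schwarz gives

$$\sum_{x\in P}(\mathbb E_PX_x)^2\lesssim B^2\|m_P\|^2\lesssim B^2L. \tag{17}$$

So at least three quarters of the knots have $\|X_x\|_P\lesssim B$. At these knots, (15) gives $\mathbb E_Pg(x)\gtrsim1/B$. Therefore $\mathbb E_P\mathcal T(\tilde D)\gtrsim L/B$.

Next, fix $z\in[0,L]$. By (17), some knot $x$ within distance $B$ of $z$ has $\mathbb E_PX_x\lesssim\sqrt{BL}$. Since $0\le h_{Y_x}\le h_{X_x}$ on $P$, Lemma 2(a) with $F=1$ gives $0\le\mathbb E_PY_x\le\mathbb E_PX_x$. Also, $|\mathbb E_P(Y_z-Y_x)|\le C\sqrt B\,\|m_P\|$. Hence $|\mathbb E_PY_z|\lesssim\sqrt{BL}$.

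As $\pi\kappa<1$, every integral $\int_z^{z'}f=Y_z-Y_{z'}$ thus has conditional mean $o(L)$. Its conditional variance is $O(L)$ by Fact 1. This proves the claim about averages, and (16) then gives the matching upper bound on $\mathbb E_P\mathcal T(\tilde D)$.

**Part (b).** The first claim follows from (16). Let $b=\frac12\sqrt\Lambda$, and define

$$\Phi(t)=k(t)\left(\frac{\sin(bt/2)}{bt/2}\right)^2,\qquad c_0=\frac{\int\Phi}{\int k}\le\frac Cb.$$

The transform $\hat\Phi$ is an average of translates of $\hat k$ by at most $b$, and $\hat\Phi-c_0\hat k$ vanishes at the origin. Hence, for each knot $x$, we have $(\Phi-c_0k)(\cdot-x)=h_{Y'}$ for some $Y'$ with

$$\|Y'\|^2=\frac1{2\pi}\int\frac{|\hat\Phi-c_0\hat k|^2}{\rho}\lesssim e^{b^2}=L^{1/4}.$$

The shift $Y=Y'+2c_0Y_x$ satisfies $h_Y\ge\Phi(\cdot-x)\ge0$ on $[0,L]$, and $\|Y\|\le C\sqrt{L/\Lambda}$. Thus $\|Y\|_P\le CL\Lambda^{-1/4}$. By (15), $\mathbb E_Pg(x)\ge c\Lambda^{1/4}/L$ at every knot, so $\mathbb E_P\mathcal T(\tilde D)\ge c\Lambda^{1/4}$. By (16), the same order of lower bound holds for $\mathcal T(D)$.

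Conversely, $\mathbb E_P\mathcal T(D)\le C\|m_P\|/\sqrt L\le C\Lambda^{1/4}$. Since $\operatorname{Var}_P\mathcal T(D)\le C/L$, the result follows. □

**Remark:** Both theorems concern the prior, with equally spaced knots, in the limit $l\to0$. They give no error bound at a fixed length scale, and they make no claim about posteriors or regret.
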